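# Federated Gaussian Process Training: Tight Communication Bounds, One-Shot Optimality and the Price of Length Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many bits $K$ devices must upload to learn a shared Gaussian process prior by minimizing their average negative log marginal likelihood. This is the objective of the `FGPR` algorithm of Yue and Al Kontar (2021). Suppose each device holds at most $N$ observations, and that the signal variance, the noise variance and $r$ length parameters are learned. For small $\varepsilon$, coming within $\varepsilon$ of the global minimum costs $\Theta(K\log^{r+2}(1/\varepsilon))$ bits for Matérn kernels of order $3/2,5/2,\dots$, and $\Theta(K\log^r N\,\log^{r+2}(1/\varepsilon))$ bits for the RBF kernel. One deterministic round attains these bounds under arbitrary heterogeneity. The matching lower bound holds for randomized protocols with unlimited rounds and free broadcast. Its proof constructs data sets whose likelihood surfaces have prescribed oscillations.

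## 1 Introduction

Federated learning (FL) trains a model on data that stay on the devices that collected them (McMahan et al., 2017). Its scarce resource is the uplink from the devices to the server. Yue and Al Kontar (2021) brought FL to Gaussian process (GP) regression. Their algorithm, `FGPR`, learns one prior for all devices by averaging local stochastic gradient steps on the negative log marginal likelihood. Each device then personalizes this prior by conditioning on its own data.

The stated goal of `FGPR` is to minimize a weighted average of the local losses. Its guarantees stop short of that goal in three ways. First, after $T$ steps with $E$ steps per round, the error bound is $O(E^2/T)$ plus a batch-size term that does not decay with $T$. Second, for heterogeneous devices only the gradient norm is controlled. Third, convergence of the length parameters is left as an open problem.

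We ask how far any algorithm can improve these guarantees. The difficulty is that the GP loss is non-convex but far from arbitrary. Known communication lower bounds for non-convex problems rely on a free choice of the local functions. Here every local function must be the marginal likelihood of an actual data set.

We settle the question, up to constant factors, in terms of uploaded bits. All three limitations can be removed in a single round if each device uploads a compressed copy of its whole likelihood surface. Our main result is that no protocol does better in the worst case, however many rounds it uses.

### 1.1 Summary of Contributions & Findings

- **One-shot training.** A deterministic one-round protocol finds a near-global minimizer, length parameters included, with polylogarithmically many bits per device. It needs no assumption on how the data were generated.
- **A matching lower bound.** Randomization, interaction and free broadcast together save at most a constant factor.
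  - The bound is already tight when only the two variances are learned, which is the setting analyzed for `FGPR`.
- **A separation between kernels.** Each length parameter multiplies the cost by $\log(1/\varepsilon)$ for Matérn kernels, and by $\log N\,\log(1/\varepsilon)$ for the RBF kernel.

For example, let $2\le K\le N^c$ for a small constant $c$. Maximizing the sum of the devices' log-likelihoods to within one nat then has the following cost in bits.

| Learned parameters | Matérn $3/2,5/2,\dots$ | RBF |
|---|---|---|
| Two variances | $\Theta(K\log^2N)$ | $\Theta(K\log^2N)$ |
| Variances and one length | $\Theta(K\log^3N)$ | $\Theta(K\log^4N)$ |
| Variances and $r$ lengths | $\Theta(K\log^{r+2}N)$ | $\Theta(K\log^{2r+2}N)$ |

Sec. 2 gives the model and the algorithm, and Sec. 3 states the theorems. Sec. 4 presents the examples behind the lower bound. Sec. 5 reviews related work and Sec. 6 concludes. The proofs are in the Appendix.

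## 2 The One-Shot Algorithm

### 2.1 Background

Inputs lie in $\mathbb R^d$. The kernel is $\kappa(|(x-x')/\ell|)$, where the division is coordinatewise and $\kappa(0)=1$. The lengths $\ell_1,\dots,\ell_r$ are learned, with $0\le r\le d$, and the others equal $1$. We write $\theta=(\theta_1,\theta_2,\ell_1,\dots,\ell_r)$, where $\theta_1$ is the signal variance and $\theta_2$ is the noise variance.

A data set $D$ with $n$ observations, outputs $y$ and kernel matrix $\mathbf K$ has loss
$$L(\theta;D)=\frac1n\Big[y^\top(\theta_1\mathbf K+\theta_2I)^{-1}y+\log\det(\theta_1\mathbf K+\theta_2I)\Big].$$
Up to an additive constant, this is twice the negative log marginal likelihood per observation. Device $k$ holds $D_k$, and the global loss is
$$L(\theta)=\sum_{k=1}^Kp_kL(\theta;D_k).\tag{1}$$
The weights $p_k\ge0$ sum to one and are known to the server.

### 2.2 The Communication Framework

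In a *protocol*, the server repeatedly selects a device, which uploads one bit. The selection may depend on shared random coins and on all earlier bits. The uploaded bit may depend on these and on the device's data. Thus the downlink is free and computation is unrestricted. Finally, the server outputs a point $\hat\theta$ of the parameter space $\boldsymbol\Theta$.

A protocol is *$\varepsilon$-accurate* if, for all admissible data, $L(\hat\theta)\le\min_{\boldsymbol\Theta}L+\varepsilon$ with probability at least $2/3$. Its *cost* is the worst-case expected total number of uploaded bits.

Put $\beta=\theta_1/\theta_2$ and $v_i=\ell_i^2$. Then
$$L(\theta;D)=\theta_2^{-1}Q_D(\beta,v)+R_D(\beta,v)+\log\theta_2,\tag{2}$$
where $Q_D=n^{-1}y^\top(I+\beta\mathbf K)^{-1}y$ and $R_D=n^{-1}\log\det(I+\beta\mathbf K)$. Define
$$\Lambda=\begin{cases}\log N&\text{for the RBF kernel with }r\ge1,\\1&\text{otherwise.}\end{cases}$$

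**Algorithm 1 (one-shot training).** Here $c$ is a small constant and $C$ is a large one.

1. Split the range of $(\beta,v_1,\dots,v_r)$ into $O(\Lambda^r)$ boxes, of width at most $c$ in $\beta$ and $c/\Lambda$ in each $v_i$. In each box take the tensor grid of Chebyshev points of degree $\lceil C\log(1/\varepsilon)\rceil$.
2. Device $k$ evaluates $Q_{D_k}$ and $R_{D_k}$ at all nodes. It uploads each value with $\lceil C\log(1/\varepsilon)\rceil$ bits.
3. The server averages the values with weights $p_k$ and interpolates. It minimizes the resulting approximation of (1) over a grid of mesh $c\varepsilon/\Lambda$.

### 2.3 Why Does a Single Round Suffice?

The functions $Q_D$ and $R_D$ are analytic and bounded in a complex neighborhood that does not depend on the data. For a Matérn kernel, a small imaginary change in $v$ rotates the spectral density by a small angle at every frequency. For the RBF kernel, the angle grows like the squared frequency, and $N$ observations can detect squared frequencies up to order $\log N$. The neighborhood is therefore $\log N$ times thinner in each length parameter.

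## 3 Theoretical Results

### 3.1 Assumptions

**Assumption 1.** $\boldsymbol\Theta=[\theta_{\min},\theta_{\max}]^{r+2}$, where $0<\theta_{\min}<1<\theta_{\max}$.

**Assumption 2.** Each device has between $1$ and $N$ observations, where $N\ge3$. The outputs lie in $[-1,1]$ and the inputs are arbitrary.

**Assumption 3a (RBF).** $\kappa(t)=e^{-t^2/2}$.

**Assumption 3b (Matérn).** $\kappa(t)\propto t^\nu\mathcal K_\nu(t)$, where $\nu>0$ and $\mathcal K_\nu$ is the modified Bessel function of the second kind. The customary factor $\sqrt{2\nu}$ is absorbed into the units of $x$.

Constants depend only on $d$, the kernel, $\theta_{\min}$ and $\theta_{\max}$.

### 3.2 Upper Bound

**Theorem 1 (one round).** *Suppose Assumptions 1, 2 and either 3a or 3b hold. For every $\varepsilon\in(0,1/2]$, Algorithm 1 returns $\hat\theta$ with $L(\hat\theta)\le\min_{\boldsymbol\Theta}L+\varepsilon$. Each device uploads $O(\Lambda^r\log^{r+2}(1/\varepsilon))$ bits.*

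**Remark 1.** The messages do not depend on the weights. The server can therefore re-solve (1) for other weights, as in the multi-fidelity study of Yue and Al Kontar, without further communication. The price is local computation, since the devices evaluate full-batch likelihoods.

### 3.3 Lower Bound

**Theorem 2 (any number of rounds).** *Suppose Assumptions 1 and 2 hold, together with either 3a, or 3b with $\nu\in\{3/2,5/2,\dots\}$. There are constants $c,C>0$ such that, if $K\ge2$ and*
$$N^{-2}\le\varepsilon\le(2K\Lambda)^{-C},$$
*then every $\varepsilon$-accurate protocol has cost at least*
$$c\,K\,\Lambda^r\log^{r+2}(1/\varepsilon).$$
*This holds even if every device has exactly $N$ observations and $p_k=1/K$.*

Taking $\varepsilon=2/(KN)$ in the two theorems gives the table in Sec. 1.1.

**Remark 2.** In `FGPR`, each of $K_{\rm sample}$ devices uploads $r+2$ numbers per round. Suppose each number has $O(\log(1/\varepsilon))$ bits. Then any $\varepsilon$-accurate variant needs
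$$\Omega\Big(\frac K{K_{\rm sample}}\Lambda^r\log^{r+1}(1/\varepsilon)\Big)$$
rounds in expectation, whatever its local solver, batch size, restarts or aggregation rule.

**Remark 3.** The error bounds for `FGPR` favor the RBF kernel, but for communication the order is reversed. The Matérn cost is polylogarithmic in $1/\varepsilon$, uniformly in $N$. For the RBF kernel with $r\ge1$, taking $K=2$ and $\log N\asymp\varepsilon^{-1/C}$ gives a cost of $\Omega(\varepsilon^{-r/C})$.

**Remark 4.** A single length shared by all coordinates behaves as $r=1$. For the upper bound, set all $v_i$ equal in Lemma 1. For the lower bound, place all inputs on the first axis.

## 4 Proof of Concept

The lower bound needs data sets with prescribed losses. Three calculations show where they come from. Write $L^\circ$ for the loss at $\theta_2=1$, and call a possibly repeated input a *site*. The kernels of Theorem 2 satisfy $\kappa(t)=1-\kappa_2t^2+O(t^3)$ with $\kappa_2>0$.

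**Example 1: Repeated sites give a log-determinant.** Take $j$ distinct sites with kernel matrix $\mathbf K$. Repeat each $b$ times, with all outputs zero. Then
$$jb\,L^\circ=\log\det(I+b\theta_1\mathbf K)=j\log b+j\log\theta_1+\log\det\mathbf K+O\Big(\frac j{b\lambda_{\min}(\mathbf K)}\Big).\tag{3}$$

**Example 2: A close pair gives a logistic step.** Repeat the sites $0$ and $he_i$ each $b\ge2$ times, with outputs $+1$ and $-1$ respectively. The output vector is an eigenvector of the kernel matrix, with eigenvalue $b(1-\kappa(h/\ell_i))$. Let $\varsigma(u)=1/(1+e^u)$ and $z_i=2\log\ell_i-\log\theta_1$. If $\kappa_2h^2b=e^s$ and $h\le1$, then
$$L^\circ=\varsigma(s-z_i)+O(h+b^{-1}\log b).\tag{4}$$

**Example 3: Steps give waves.** Let $s_-+\Delta\le z\le s_+-\Delta$ and $\xi\ge1$, and put $\vartheta_\xi=\pi/\sinh(\pi\xi)$. The density $-\varsigma'$ has characteristic function $\xi\vartheta_\xi$. Direct integration and integration by parts give
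$$\begin{aligned}\int_{s_-}^{s_+}\varsigma(s-z)\,ds&=z-s_-+O(e^{-\Delta}),\\ \int_{s_-}^{s_+}\varsigma(s-z)\cos(\xi s+\varphi)\,ds&=\vartheta_\xi\sin(\xi z+\varphi)-\frac{\sin(\xi s_-+\varphi)}\xi+O(e^{-\Delta}).\end{aligned}\tag{5}$$
Mixing steps with the nonnegative weight $1+\cos(\xi s+\varphi)$ thus yields the drift $z$ plus a wave.

In the proof, Example 1 supplies terms that cancel the drift. From the remaining waves we build a global loss with about $\Lambda^r\log^{r+1}(1/\varepsilon)$ wells. The depth of each well is a quadratic function of numbers that are split additively among the devices. Finding the deepest well then costs each device, on average, $\Omega(\log(1/\varepsilon))$ bits per well.

## 5 Related Work

Sums of local marginal likelihoods are standard in distributed GP training (Deisenroth and Ng, 2015). Besides `FGPR`, they have been optimized by iterative consensus methods (Kontoudis and Stilwell, 2022; Salunkhe and Kontoudis, 2026). GP likelihoods have long been known to be multimodal (Mardia and Watkins, 1989). We know of no earlier communication lower bound for objective (1).

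Tsitsiklis and Luo (1987) began the study of the bit complexity of distributed optimization. The closest lower bounds to ours are those of Alistarh and Korhonen (2021). For quadratics in fixed dimension they obtain order $K\log(1/\varepsilon)$ bits when $\varepsilon$ is small. For non-convex Lipschitz functions they reduce from set disjointness, which yields one bit per well and device. Sharifnassab, Salehkaleybar and Golestani (2021) treat Lipschitz losses in one round. These constructions do not produce GP likelihoods, and one bit per well would miss our bound by a factor of $\log(1/\varepsilon)$.

Several of our tools are borrowed.

- The count in Theorem 1 is the classical entropy of analytic functions (Kolmogorov and Tikhomirov, 1959). Sharing a likelihood on a grid was used for Cox models by Schuemie et al. (2022).
- Obtaining Fourier modes from sigmoids is familiar from neural networks (Barron, 1993). Clusters of nearby inputs are the flat limit studied by Barthelmé and Usevich (2021).
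- Lemma 5 combines the direct-sum method (Bar-Yossef et al., 2004; Barak et al., 2013) with an adaptation of the discrepancy argument of Braverman and Weinstein (2016). That a planar point-versus-line comparison can have exponentially small discrepancy is due to Hatami, Hosseini and Lovett (2020).

## 6 Conclusion

In the worst case, minimizing the `FGPR` objective costs as much communication as uploading every local likelihood surface. This cost is polylogarithmic, and each length parameter raises it by a factor that depends on the kernel.

The lower bound concerns global minimization on worst-case data, with inputs that may span many length scales. It does not address the cost of finding a stationary point, or of training on data drawn from a common GP. For Matérn orders other than $3/2,5/2,\dots$ we have proved only the upper bound.

# Appendix

## A Important Lemmas

The lemmas are proved in Sec. C.

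**Lemma 1 (analytic extension).** *Under the assumptions of Theorem 1, there are constants $\eta,C>0$ with the following property. For every admissible $D$ and every $(\beta^0,v^0)$ in the parameter range, $Q_D$ and $R_D$ extend holomorphically to*
$$|\beta-\beta^0|\le\eta,\qquad|v_i-v_i^0|\le\eta/\Lambda\quad(i\le r),$$
*and are bounded there by $C$.*

Lemmas 2–4 concern the kernels of Theorem 2. Let $m$ be a large parameter with $e^m\ge\Lambda$. Consider a family of functions of $(\theta_1,\ell)\in\boldsymbol\Theta'=[\theta_{\min},\theta_{\max}]^{r+1}$, which may depend on $m$ and $N$.

Call the family **cheap** if for every $\alpha>0$ there is $C_\alpha$ such that, whenever $C_\alpha\le m\le(\log N)/C_\alpha$, each member $F$ has an approximation
$$\sup_{\boldsymbol\Theta'}\Big|F-a_0-\sum_{i\ge1}a_iL^\circ(\cdot\,;D_i)\Big|\le e^{-\alpha m},\qquad\sum_{i\ge1}(1+a_i)\le e^{C_\alpha m}.\tag{6}$$
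Here $a_0\in\mathbb R$, the other $a_i$ are nonnegative, and each $D_i$ has at most $\sqrt N$ observations, with outputs in $[-1,1]$.

Three closure rules follow from the definition.

- Sums of $e^{O(m)}$ members of a cheap family, with coefficients in $[0,e^{O(m)}]$, are cheap.
- So are integrals against positive measures of mass $e^{O(m)}$, provided the family is $e^{O(m)}$-Lipschitz in a parameter of fixed dimension and range $e^{O(m)}$. To see this, split the parameter range into small cells.
- A family is cheap if, for each $\alpha$, it lies within $e^{-\alpha m}$ of some cheap family. Constants in our constructions may therefore depend on $\alpha$.

**Lemma 2 (elementary functions).** *The following are cheap:*

1. *$\pm\log\theta_1$, and $\pm\log\ell_i$ for $i\le r$;*
2. *$\log\det\mathbf K$, for at most five sites with $\det\mathbf K\ge e^{-O(m)}$ on $\boldsymbol\Theta'$;*
3. *$\sin(\xi z_1+\varphi)$, for $\xi\in(m,2m)$ and $\varphi\in\mathbb R$, where $z_1=2\log\ell_1-\log\theta_1$.*

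**Lemma 3 (waves).** *There are a nonempty open set $\mathcal U\subset\mathbb R^{r+1}$ and a diffeomorphism $\psi=(\psi_0,\dots,\psi_r)$ from $(0,\infty)^{r+1}$ onto an open set, both independent of $m$ and $N$, with the following property. Put $Z=m(\psi_0,\Lambda\psi_1,\dots,\Lambda\psi_r)$. For some positive function $W$ with $|\log W|\le m/10$ on $\boldsymbol\Theta'$, the functions*
$$W\qquad\text{and}\qquad W\sin(\zeta\cdot Z+\varphi),\quad\zeta\in\mathcal U,\ \varphi\in\mathbb R,$$
*form a cheap family.*

**Lemma 4 (assembly).** *Let $\Phi(t)=1/t+\log t-1$. For each cheap family there is $C$ such that the following holds when $C\le m\le(\log N)/C$. There is $\tau\ge e^{-Cm}$ such that every member $F$ has an admissible data set $D$ of size exactly $N$, and a constant $c_D$, with*
$$\big|L(\theta;D)-c_D-\Phi(\theta_2)-\tau F(\theta_1,\ell)\big|\le\tfrac12\Phi(\theta_2)+C\tau e^{-4m}\quad\text{on }\boldsymbol\Theta.\tag{7}$$

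For the last lemma, let $t$ be uniform on $[0,1/4]$, and put $S^\sigma=(t,t^2-\sigma\gamma)$ for $\sigma\in\{0,1\}$. Let $\mathcal D_\sigma$ be the law of $(A,B)$, where $A$ is uniform on $\mathbb R^2/\mathbb Z^2$ and independent of $t$, and $B=S^\sigma-A$ modulo $1$.

**Lemma 5 (many parabolas).** *Alice receives $A_1,\dots,A_J$ and Bob receives $B_1,\dots,B_J$, where the pairs $(A_j,B_j)$ are independent. Under $P_0$ all pairs have law $\mathcal D_0$. Under $P_j$ the $j$th pair has law $\mathcal D_1$ instead. Consider a public-coin protocol whose decision is determined by the coins and the transcript. Suppose it accepts with probability at least $2/3$ under $P_0$, and at most $1/3$ under every $P_j$ with $j\ge1$. If $\gamma$ is below an absolute constant, its expected length under $P_0$ is $\Omega(J\log(1/\gamma))$.*

## B Proof of Theorems

### B.1 Proof of Theorem 1

We use two facts about interpolation of degree $n$ at the Chebyshev points of $[-1,1]$ (Trefethen, 2013, Theorems 8.2 and 15.2). If a function is holomorphic and bounded by $M$ in the Bernstein ellipse of parameter $2$, the error is at most $4M2^{-n}$. The interpolation operator has norm at most $1+\frac2\pi\log(n+1)$.

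By Lemma 1, the first fact applies in each variable on each box of Algorithm 1. Interpolating one variable at a time gives total error $O(n^r2^{-n})$. Rounding errors are amplified by at most $O(n^{r+1})$. For suitable constants, (2) shows that the server knows $L$ uniformly to within $\varepsilon/3$.

By Cauchy's estimate, $L$ is $O(\Lambda)$-Lipschitz. The search grid therefore contains a point within $\varepsilon/3$ of the minimum, and the output is within $\varepsilon$. Each device sends $O(\Lambda^r\log^{r+1}(1/\varepsilon))$ values of $O(\log(1/\varepsilon))$ bits. ∎

### B.2 Proof of Theorem 2

**Detailed notations.** Set $m=c'\log(1/\varepsilon)$, $\delta=e^{-m}$, $\gamma=\delta^{1/4}$ and $q=r+1$. Choose the constant $c'$ so small that Lemma 4 applies to the family built below and $\varepsilon\le\tau\delta^4$. This is possible because $\varepsilon\ge N^{-2}$. Next choose the constant $C$ of the theorem large. Then $m$ is large, $K\le e^m$ and $\Lambda\le e^m$, and the number $J\asymp m^{r+1}\Lambda^r$ defined below is at most $\delta^{-1/8}$.

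**Part I: Constructing the wells.** Dilating $\mathcal U$ and shrinking $\psi$ by the same constant factor, we may assume that $\mathcal U\supset\zeta+[-1,1]^q$ for a fixed nonzero $\zeta\in\mathbb Z^q$.

The image $\mathcal Z$ of $\boldsymbol\Theta'$ under $Z$ has diameter $O(m\Lambda)$. It contains a box with sides of order $m,m\Lambda,\dots,m\Lambda$. Hence we can select $J+1$ indices $j\in\mathbb Z^q$, with $J\asymp m^{r+1}\Lambda^r$, such that the unit ball around each $2\pi j$ lies in $\mathcal Z$. For $Z\in\mathcal Z$, let $2\pi j(Z)$ be a nearest point of $2\pi\mathbb Z^q$.

Take an integer $n=O(m\Lambda)$ larger than $1+\operatorname{diam}\mathcal Z$. For selected $j$, put
$$\chi_j(Z)=n^{-q}\sum_{u\in\{0,\dots,n-1\}^q}\cos\big(u\cdot(Z-2\pi j)/n\big).$$
This function has bounded gradient. At $2\pi j(Z)$ it equals $1$ if $j(Z)=j$, and $0$ otherwise.

With $e_0=0$, let
$$F_0(Z)=\sum_{i=0}^q\big[1-\cos((\zeta+e_i)\cdot Z)\big].$$
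This periodic function vanishes exactly on $2\pi\mathbb Z^q$, where its Hessian $\mathbf H$ is positive definite. Define $c_*>0$ by $c_*^2\,\zeta^\top\mathbf H^{-1}\zeta=2$. Given $g_j=(g_{j1},g_{j2})$ for each selected $j$, set
$$F_g(Z)=F_0(Z)+\sum_j\chi_j(Z)\big[c_*\delta g_{j1}\sin(\zeta\cdot Z)+\delta^2g_{j2}\cos(\zeta\cdot Z)\big].$$
The map $g\mapsto F_g$ is affine. Also, $F_g$ is the positive constant $q+1$ plus $e^{O(m)}$ sinusoids with frequencies in $\zeta+[-1,1]^q$. Their signs can be absorbed into their phases. By Lemma 3, the family $\{WF_g:\|g\|_\infty\le e^m\}$ is cheap.

Now let $\|g\|_\infty\le1$, and put $g_j=0$ for unselected $j$. We claim that
$$\inf_{Z\in\mathcal Z:\ j(Z)=j}F_g(Z)\ \ge\ \delta^2(g_{j2}-g_{j1}^2)-O(J\delta^3),\tag{8}$$
with equality up to $O(J\delta^3)$ when $j$ is selected.

Write $Z=2\pi j+t$ with $j=j(Z)$. Then $F_0\ge c|t|^2$ and $F_0=\frac12t^\top\mathbf Ht+O(|t|^3)$. Moreover,
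$$F_g-F_0=c_*\delta g_{j1}\,\zeta\cdot t+\delta^2g_{j2}+O(J\delta|t|^2+J\delta^2|t|).$$
Since $J\delta$ is small, $F_g\ge\delta^2$ when $|t|\ge C\delta$ for a large constant $C$. For $|t|\le C\delta$,
$$F_g=\tfrac12t^\top\mathbf Ht+c_*\delta g_{j1}\,\zeta\cdot t+\delta^2g_{j2}+O(J\delta^3).$$
The quadratic has minimum $\delta^2(g_{j2}-g_{j1}^2)$, attained at $|t|=O(\delta)$. This proves the claim.

**Part II: Distributing the wells.** Call one selected index $j_0$ the reference, and put $g_{j_0}=(0,-\gamma^2)$. For the other $J$ selected indices, draw $g_j$ independently with the law of $S^{\sigma_j}$. Under the *null*, all $\sigma_j$ are $0$. Under an *alternative*, exactly one is $1$.

For each $j\ne j_0$, independently draw $U_{1j},\dots,U_{Kj}\in[0,1)^2$ uniformly, subject to $\sum_kU_{kj}\equiv g_j\pmod1$. Define
$$n_j=\sum_kU_{kj}-g_j\in\{0,\dots,K\}^2,\qquad g_j^{(k)}=U_{kj}-n_j/K,\qquad g^{(k)}_{j_0}=g_{j_0}/K.$$
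Then $\|g^{(k)}\|_\infty\le1$ and $\sum_kg^{(k)}=g$.

Device $k$ receives the data set that Lemma 4 provides for $WF_{Kg^{(k)}}$. To ensure measurability, we first round $g^{(k)}$ to a finite grid, changing this function by at most $\delta^4$.

Averaging (7) over the devices shows that $L$ satisfies (7) with $F=WF_g$ and a larger constant. Since $\Phi\ge0$ and $\Phi(1)=0$, every $\varepsilon$-minimizer $\hat\theta$ of $L$ minimizes $WF_g$ to within $O(\delta^4)$. Let $\hat Z$ be the corresponding point of $\mathcal Z$. We apply (8), using $\delta^{0.1}\le W\le\delta^{-0.1}$ and $J\le\delta^{-1/8}$.

- Under the null, $\min WF_g\le-\frac12\delta^{2.6}$, whereas $WF_g\ge-C\delta^{2.775}$ wherever $j(Z)\ne j_0$. Hence $j(\hat Z)=j_0$.
- Under an alternative, $\min WF_g\le-\frac12\delta^{2.35}$, whereas $WF_g\ge-2\delta^{2.4}$ wherever $j(Z)=j_0$. Hence $j(\hat Z)\ne j_0$.

An $\varepsilon$-accurate protocol therefore distinguishes the null from each alternative with error at most $1/3$.

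**Part III: Reducing to two parties.** Let $b_k$ be the expected number of bits uploaded by device $k$ under the null. Fix $k\ne k'$. Alice and Bob solve the problem of Lemma 5 as follows.

They use public coins to draw independent uniform shares $U_{ij}$ for all devices $i\notin\{k,k'\}$. Alice sets $U_{kj}=A_j$. Bob sets $U_{k'j}=B_j-\sum_{i\ne k,k'}U_{ij}$ modulo $1$. This reproduces the distribution of Part II, in which any $K-1$ shares are independent, uniform and independent of $g_j$.

They next exchange the first four binary digits of each coordinate of their shares, at a cost of $16J$ bits. This determines each coordinate of $\sum_iU_{ij}$ to within $1/8$. Since $\|g_j\|_\infty\le1/4$, it determines $n_j$.

Now Alice knows $D_k$, Bob knows $D_{k'}$, and both know all other data sets. They simulate the protocol, exchanging only the uploads of devices $k$ and $k'$. They accept if $j(\hat Z)=j_0$. Lemma 5 gives
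$$16J+b_k+b_{k'}\ge cJm.$$
For large $m$ the term $16J$ can be absorbed. Averaging over all pairs gives
$$\sum_kb_k=\Omega(KJm)=\Omega\big(K\Lambda^r\log^{r+2}(1/\varepsilon)\big).\qquad∎$$

## C Proof of Lemmas

### C.1 Proof of Lemma 1

Let $\mathbf e_\omega=(e^{\mathrm i\omega\cdot x_j})_{j\le n}$. Then $\mathbf K=\int S_v(\omega)\mathbf e_\omega\mathbf e_\omega^*\,d\omega$, where $S_v(\omega)$ is a positive constant times
$$\prod_iv_i^{1/2}\,\exp\Big(-\frac12\sum_iv_i\omega_i^2\Big)\qquad\text{or}\qquad\prod_iv_i^{1/2}\,\Big(1+\sum_iv_i\omega_i^2\Big)^{-\nu-d/2}.$$
For small $\eta$, this formula extends $\mathbf K$ holomorphically to the polydisc, and $\int|\beta S_v|\le C$ there.

For a Matérn kernel, or when $r=0$, the argument of $\beta S_v(\omega)$ is $O(\eta)$ for every $\omega$. For the RBF kernel with $r\ge1$, choose $C'$ so that
$$\int_{|\omega|^2>C'\log N}|\beta S_v|\le\frac1{2N}.$$
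On the remaining frequencies the argument is again $O(\eta)$.

Take $\eta$ so small that these arguments lie in $[-\pi/2,\pi/2]$. For every unit vector $u\in\mathbb C^n$ and every $t\in[0,1]$,
$$\operatorname{Re}\,u^*(I+t\beta\mathbf K)u=1+t\int\operatorname{Re}(\beta S_v)\,|\mathbf e_\omega^*u|^2d\omega\ge\tfrac12.$$
Thus $\|(I+t\beta\mathbf K)^{-1}\|\le2$, and $|Q_D|\le2$. Finally,
$$R_D=\frac1n\int_0^1\operatorname{Tr}\big[\beta\mathbf K(I+t\beta\mathbf K)^{-1}\big]dt.$$
This expression is holomorphic. It is bounded because $\beta\mathbf K$ has trace norm at most $Cn$. ∎

### C.2 Proof of Lemma 2

Equation (5) and the closure rules give a rule that we use three times.

> **Step rule.** Suppose that, for each $\alpha$, the functions $\varsigma(s-z)$ are cheap for $s$ in an interval of length $e^{O(m)}$ that contains the range of $z$ with margin $\alpha m$. Then $z$ and $z+\vartheta_\xi\sin(\xi z+\varphi)$ are cheap, for $\xi\ge1$ and all $\varphi$.

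Take $b=e^{O(m)}$ sufficiently large in (3). It follows that $j\log\theta_1+\log\det\mathbf K$ is cheap whenever $j\le5$ and $\det\mathbf K\ge e^{-O(m)}$, because $\lambda_{\min}(\mathbf K)\ge5^{-4}\det\mathbf K$. In particular, $\log\theta_1$ is cheap.

Similarly, (4) shows that $\varsigma(s-z_i)$ is cheap for $|s|=O(m)$. By the step rule, $z_i$ and $z_i+\vartheta_\xi\sin(\xi z_i+\varphi)$ are cheap. If $r=0$, then $z_1=-\log\theta_1$, which proves item 1.

For $i\le r$, take five sites spaced by $h$ along axis $i$. Their determinant is the restriction of an entire function of $t=h/\ell_i$, and it is positive for $t>0$. It therefore equals $ct^p(1+O(t))$ for some integer $p$ and some $c>0$.

Replace the five process values by the first value, the first difference and the three second differences. This change of basis has determinant one. The new variances are $1$, $O(t^2)$, and three copies of $6-8\kappa(t)+2\kappa(2t)=O(t^3)$. Hadamard's inequality gives $p\ge11$.

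Taking $h=e^{-O(m)}$ sufficiently small shows that $5\log\theta_1-p\log\ell_i$ is cheap. In the coordinates $(\log\theta_1,\log\ell_i)$ we now have three cheap directions, and
$$2(5,-p)+p(-1,2)+(p-10)(1,0)=0.$$
All three coefficients are positive, so these directions positively span the plane. This proves item 1.

Item 2 follows by adding $-j\log\theta_1$. Item 3 follows by adding $-z_1$ and multiplying by $1/\vartheta_\xi=e^{O(m)}$. ∎

### C.3 Proof of Lemma 3

For $r=0$, item 3 of Lemma 2 gives the claim with $\psi_0=z_1$, $\mathcal U=(1,2)$ and $W=1$. Let $r\ge1$, and place all sites in the span of the first $r$ axes.

**Part I: The RBF kernel.** Two sites at distance $\sqrt t$ along axis $i$ have determinant $1-e^{-t/\ell_i^2}$, and
$$\int_0^\infty\log(1-e^{-t/\ell_i^2})\,dt=-\frac{\pi^2}6\ell_i^2.$$
Truncating to $e^{-O(m)}\le t\le O(m)$ and applying Lemma 2 shows that $-\ell_i^2$ is cheap.

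Fix a small constant $c_1$. Choose $\omega\in\mathbb R^r$ with $w_i=\omega_i^2/2\in(c_1\log N,2c_1\log N)$, and put
$$z=\sum_iw_i\ell_i^2-\log\theta_1-\sum_i\log\ell_i.$$
Since $\log N\le e^m$, the function $-z$ is cheap. We now realize $\varsigma(s-z)$ for
$$\tfrac12r\theta_{\min}^2c_1\log N\le s\le3r\theta_{\max}^2c_1\log N.$$
This interval contains the range of $z$ with margin $c\log N$.

Define $h$ by $(\sqrt{2\pi}/h)^r=e^s$, so that $h\le N^{-c}$. Use the grid $h\{1,\dots,n_0\}^r$ with $n_0=\lceil h^{-2r-3}\rceil$. Its size $n=n_0^r$ is at most $\sqrt N$ if $c_1$ is small.

Let $\mathbf e(x)=e^{\mathrm i\omega\cdot x}$. On the infinite lattice $h\mathbb Z^r$, Poisson summation shows that convolution with the kernel multiplies $\mathbf e$ by
$$\lambda=\prod_{i\le r}\Big[\frac{\sqrt{2\pi}\,\ell_i}h\sum_{j\in\mathbb Z}e^{-\ell_i^2(\omega_i+2\pi j/h)^2/2}\Big].$$
As $|\omega_i|\le1/h$, the terms with $j=0$ dominate, and $\theta_1\lambda=e^{s-z}(1+O(h))$.

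At a grid site at distance $t$ from the boundary, the omitted lattice sites contribute $O(h^{-r}e^{-ct^2})$. The fraction of sites with $t$ in any unit interval is $O(1/(n_0h))$. Hence
$$\|\mathbf K\mathbf e-\lambda\mathbf e\|^2\le\frac{Cnh^{-2r}}{n_0h}\le Cnh^2.$$
Since $\|(I+\theta_1\mathbf K)^{-1}\|\le1$, it follows that
$$n^{-1}\mathbf e^*(I+\theta_1\mathbf K)^{-1}\mathbf e=(1+\theta_1\lambda)^{-1}+O(h)=\varsigma(s-z)+O(h).$$

To bound the log-determinant, cut each grid line parallel to the first axis into blocks of $b\asymp h^{-1/2}$ consecutive sites. All entries of a block's kernel matrix are $1-O(h)$, so its eigenvalues other than the largest sum to $O(bh)$. Fischer's determinant inequality gives
$$0\le n^{-1}\log\det(I+\theta_1\mathbf K)=O(b^{-1}\log b+h)=O(h^{1/3}).$$

Let $D_{\cos}$ and $D_{\sin}$ be the grid with outputs $\cos(\omega\cdot x)$ and $\sin(\omega\cdot x)$. We have shown that
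$$L^\circ(\cdot\,;D_{\cos})+L^\circ(\cdot\,;D_{\sin})=\varsigma(s-z)+O(N^{-c}).$$
Because $m\le(\log N)/C_\alpha$, the error is small enough and the margin large enough for the step rule. Adding $-z$ and rescaling shows that $\sin(\xi z+\varphi)$ is cheap for $\xi\in(m,2m)$. This is the claim with $W=1$ and
$$\psi_0=-\log\theta_1-\sum_i\log\ell_i,\qquad\psi_i=\ell_i^2,\qquad\mathcal U=\{t(1,u):t\in(1,2),\ u\in(c_1,2c_1)^r\}.$$

**Part II: Matérn kernels.** Here $\kappa(t)=P(t)e^{-t}$, where the polynomial $P$ has nonnegative coefficients and $P(0)=1$. For $x\ne0$, put
$$\rho(x)=\kappa(|x|),\qquad G(x)=\frac{(\partial_1\rho(x))^2}{2\kappa_2},\qquad V(x)=1-\frac{G(x)}{1-\rho(x)^2}.$$
Since $\kappa'(0)=0$, we have $G(x)=x_1^2P_1(|x|)e^{-2|x|}$ for a nonzero polynomial $P_1$.

For a GP $f$ with covariance $\rho$, the quantity $2\kappa_2V(x)$ is the conditional variance of $\partial_1f(0)$ given $f(0)$ and $f(x)$. It is positive because the spectral density is positive. Also $V(x)\ge V(|x|e_1)$, and the right side is meromorphic in $|x|$. Thus $|\log V(x)|=O(1+|\log|x||)$ near zero. At infinity, $\log V$ decays exponentially.

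*A three-site step.* Let $|x|$ be bounded below by a positive constant. Repeat the sites $0,he_1,x$ each $b$ times, with outputs $0,1,0$. Take $\kappa_2h^2b=e^s$ with $|s|=O(m)$.

Let $(Y_1,Y_2,Y_3)$ be Gaussian with covariance $I+b\theta_1\mathbf K$, where $\mathbf K$ is the kernel matrix of the three sites. Then
$$L^\circ=\frac1{3\operatorname{Var}(Y_2\mid Y_1,Y_3)}+O(b^{-1}\log b).$$
Put $\lambda=e^{s-z_1}$. By Taylor's formula, the vector $(Y_2-Y_1,\ Y_1/\sqrt{b\theta_1},\ Y_3/\sqrt{b\theta_1})$ has covariance
$$\begin{pmatrix}2+2\lambda&0&-\sqrt{\lambda/\kappa_2}\,\partial_1\rho\\0&1&\rho\\-\sqrt{\lambda/\kappa_2}\,\partial_1\rho&\rho&1\end{pmatrix}+O\big(e^{O(m)}b^{-1/2}\big).$$
Here $\rho$ and $\partial_1\rho$ are evaluated at $x/\ell$, and the factor $e^{O(m)}$ does not depend on $b$. Taking the Schur complement, the conditional variance is $2(1+\lambda V(x/\ell))$, up to an error of the same order.

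Choosing $b=e^{O(m)}$ sufficiently large shows that $\varsigma(s-z)$ is cheap for $z=z_1-\log V(x/\ell)$. Apply the step rule. Then subtract $z_1$, or $z_1+\vartheta_\xi\sin(\xi z_1+\varphi)$, as Lemma 2 permits. For $\xi\in(m,2m)$ and every $\varphi$, this shows that both
$$-\log V(x/\ell)\qquad\text{and}\qquad-\log V(x/\ell)+\vartheta_\xi\operatorname{Im}\big[e^{\mathrm i(\xi z_1+\varphi)}(V(x/\ell)^{-\mathrm i\xi}-1)\big]\tag{9}$$
are cheap. By Lemma 2, so is $\log(1-\rho(x/\ell)^2)$.

*Averaging over $x$.* Let $a=c_0m$ and $W=\prod_{i\le r}\ell_i^a$, with the constant $c_0>0$ so small that $|\log W|\le m/10$. Let $\mu$ be the measure on $(0,\infty)^r$ with density proportional to $\prod_ix_i^{a-1}$, normalized by $\int e^{-2|x|}d\mu=1$. Its radial density is $2^{ra}t^{ra-1}/\Gamma(ra)$, so
$$\int e^{-c|x|}d\mu=(2/c)^{ra}.$$

The three cheap functions just obtained are bounded by $Cm|x|^{-1}e^{-c|x|}$. Their $\mu$-integrals therefore change by at most $e^{-\alpha m}$ when restricted to $c_\alpha\le|x|\le C_\alpha m$, for suitable constants. That region has mass at most $e^{2C_\alpha m}$. Hence the full integrals are cheap. This remains true when $\varphi$ depends on $x$, since we may treat $(x,\varphi\bmod2\pi)$ as the parameter.

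By scaling,
$$\int-\log V(x/\ell)\,d\mu=M_1W,\qquad\int\log(1-\rho(x/\ell)^2)\,d\mu=-M_2W,$$
with $M_1,M_2\le e^{O(m)}$. Moreover $M_2\ge\int\rho^2d\mu\ge1$, so $-W$ is cheap.

Let $|\zeta_i|<a/4$, and write $x^{\mathrm i\zeta}=\prod_ix_i^{\mathrm i\zeta_i}$. Integrate the second function in (9) with phase $\varphi+\sum_i\zeta_i\log x_i$, and add $-M_1W$. The result is the cheap function
$$\vartheta_\xi W\operatorname{Im}\big[\mathcal M\,e^{\mathrm i(\xi z_1+\varphi)}\ell^{\mathrm i\zeta}\big],\qquad\mathcal M=\int(V^{-\mathrm i\xi}-1)\,x^{\mathrm i\zeta}\,d\mu.\tag{10}$$

*Bounding $\mathcal M$ from below.* Put $u_i=a+\mathrm i\zeta_i+2\cdot\mathbf 1_{i=1}$ and $U=\sum_iu_i$. Polar coordinates give
$$\mathcal I(\zeta):=\int x_1^2e^{-2|x|}x^{\mathrm i\zeta}d\mu=C_a\,2^{-U}\frac{\Gamma(U)}{\Gamma(U/2)}\prod_i\Gamma(u_i/2),$$
where $C_a$ does not depend on $\zeta$, and $\mathcal I(0)=a(ra+1)/4\ge1$. They also give
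$$\int G\,x^{\mathrm i\zeta}d\mu=P_2(U)\,\mathcal I(\zeta).$$
Here $P_2$ is the nonzero polynomial obtained from $P_1$ by replacing $t^j$ with $2^{-j}U(U+1)\cdots(U+j-1)$. In particular, $|P_2(U)|\ge c$ for large $m$.

The product formula $|\Gamma(t)/\Gamma(t+\mathrm iy)|^2=\prod_{j\ge0}(1+y^2/(t+j)^2)$ yields
$$e^{-y^2/t}\,\Gamma(t)\le|\Gamma(t+\mathrm iy)|\le\Gamma(t)\qquad(t\ge1).$$
Consequently $|\mathcal I(\zeta)|\ge e^{-2|\zeta|^2/a}\ge e^{-ra/8}$.

Next, $V^{-\mathrm i\xi}-1=\mathrm i\xi G+O(\xi^2e^{-3|x|})$ for all $x\ne0$. This is trivial for $|x|\le1$, and follows by expanding the logarithm and the exponential for $|x|>1$. Therefore, for large $m$,
$$|\mathcal M|\ge c\,\xi e^{-ra/8}-C\xi^2(2/3)^{ra}\ge e^{-ra/8}.$$

Rescaling (10) and shifting its phase shows that $W\sin(\xi z_1+\sum_i\zeta_i\log\ell_i+\varphi)$ is cheap. Also $M_1\ge\int G\,d\mu\ge c$, so $W$ is cheap. This is the claim with
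$$\psi_0=z_1,\qquad\psi_i=\log\ell_i,\qquad\mathcal U=(1,2)\times(-c_0/4,c_0/4)^r.\qquad∎$$

### C.4 Proof of Lemma 4

Use (6) with $\alpha=4$. Put $M=e^{C_4m}$ and $\tau=e^{-4m}/M^2$. Take $\lfloor\tau a_iN/|D_i|\rfloor$ copies of each $D_i$. Together they use at most $\tau MN\le N/2$ observations.

Place the remaining $n$ observations at one site. Give them equally many outputs $+1$ and $-1$, with one zero if $n$ is odd. The output vector is orthogonal to the constant vector, so this block has unnormalized loss $n(1+\Phi(\theta_2))+O(\log N)$.

Translate all blocks far apart along the first axis. The kernel tends to zero at infinity, uniformly on $\boldsymbol\Theta$. We can therefore make the unnormalized losses add up to within $1$. This gives
$$L(\theta;D)=1+\Phi(\theta_2)+\tau\sum_ia_i\big[L(\theta;D_i)-1-\Phi(\theta_2)\big]+O(MN^{-1/2}).$$
Here we used that there are at most $M$ brackets and that they are uniformly bounded.

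The brackets are also uniformly Lipschitz in $\theta_2$, because every covariance matrix dominates $\theta_{\min}I$. Hence
$$L(\theta;D)=c_D+\Phi(\theta_2)+\tau F+O\big(\tau e^{-4m}+\tau M|\theta_2-1|+MN^{-1/2}\big).$$
Since $\Phi(t)\ge c(t-1)^2$ on $[\theta_{\min},\theta_{\max}]$, the middle error term is at most $\frac12\Phi(\theta_2)+O(\tau^2M^2)$. By our choice, $\tau^2M^2=\tau e^{-4m}$. The last term is $O(\tau e^{-4m})$ when $m\le(\log N)/C$. ∎

### C.5 Proof of Lemma 5

**Part I: A Fourier bound.** On $L^2(\mathbb R^2/\mathbb Z^2)$, define $T_\sigma g(a)=\mathbb E\,g(S^\sigma-a)$. Then $\mathbb E_{\mathcal D_\sigma}f(A)g(B)=\langle f,T_\sigma g\rangle$.

Van der Corput's lemma states that $|\int e^{\mathrm i\phi}|\le C\lambda^{-1/2}$ on any interval where the smooth real phase satisfies $|\phi''|\ge\lambda$ (Stein, 1993, Ch. VIII). So the Fourier coefficient of $S^0$ at $(n_1,n_2)$ is $O(|n_2|^{-1/2})$ for $n_2\ne0$. The coefficient of $S^1$ differs from it by a phase of size $2\pi|n_2|\gamma$. By Parseval's identity,
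$$\|T_0-T_1\|\le C\sup_{n_2\ne0}|n_2|^{-1/2}\min(1,|n_2|\gamma)\le C\sqrt\gamma.\tag{11}$$

**Part II: Isolating one pair.** Let $\Pi$ be the transcript and $\mathsf R$ the coins. Information is measured in bits under $P_0$. Transcripts are prefix-free, so
$$I(A_{1:J};\Pi\mid B_{1:J},\mathsf R)+I(B_{1:J};\Pi\mid A_{1:J},\mathsf R)\le2\,\mathbb E_0|\Pi|.$$
Expand the first term by the chain rule in increasing order of $j$, and the second in decreasing order. The pairs are independent. Dropping $B_{<j}$, respectively $A_{>j}$, from the conditioning therefore cannot increase a term. Hence for some $j$, with $\Xi=(\mathsf R,A_{<j},B_{>j})$,
$$I_*:=I(A_j;\Pi\mid B_j,\Xi)+I(B_j;\Pi\mid A_j,\Xi)\le2\,\mathbb E_0|\Pi|/J.\tag{12}$$

The variable $\Xi$ has the same law under $P_0$ and $P_j$. Given $\Xi$, the variables $A_{>j}$, $B_{<j}$ and $(A_j,B_j)$ are independent. Given the coins, the inputs that produce a transcript form a rectangle. So under both measures
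$$P(\Pi=w\mid\Xi,A_j=a,B_j=b)=f_w(a)g_w(b),$$
for the same functions $f_w,g_w$, which depend on $\Xi$ and take values in $[0,1]$.

**Part III: Bounding $I_*$ from below.** Define
$$u=\Big\lceil\log_2\frac{f_w(a)}{T_0g_w(a)}\Big\rceil,\qquad v=\Big\lceil\log_2\frac{g_w(b)}{T_0f_w(b)}\Big\rceil.$$
Both are finite $P_0$-almost surely, and
$$u+v\le2+\log_2\frac{g_w(b)}{T_0g_w(a)}+\log_2\frac{f_w(a)}{T_0f_w(b)}.$$
The two logarithms are the information densities of the two terms in (12). The negative part of an information density has mean at most $1$.

Let $H=\frac12\log_2(1/\gamma)$, and let $\mathcal G$ be the event that $u$ and $v$ are finite and $u+v\le H$. Markov's inequality gives $P_0(\mathcal G^c)\le(I_*+4)/H$.

For integers $i,l$, put $f_{w,i}=f_w\mathbf 1_{u=i}$ and $g_{w,l}=g_w\mathbf 1_{v=l}$. Then
$$\|f_{w,i}\|_2^2\le2^i\langle f_{w,i},T_0g_w\rangle=2^ip_{w,i},\qquad p_{w,i}:=P_0(\Pi=w,u=i\mid\Xi).$$
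Likewise $\|g_{w,l}\|_2^2\le2^lq_{w,l}$, where $q_{w,l}=P_0(\Pi=w,v=l\mid\Xi)$. Each of the arrays $p$ and $q$ sums to one. By (11) and the Cauchy–Schwarz inequality,
$$\begin{aligned}|P_0(\text{accept},\mathcal G\mid\Xi)-P_j(\text{accept},\mathcal G\mid\Xi)|&\le\sum_w\sum_{i+l\le H}|\langle f_{w,i},(T_0-T_1)g_{w,l}\rangle|\\&\le C\sqrt\gamma\sum_{s\in\mathbb Z,\ s\le H}2^{s/2}\sum_{w,i}\sqrt{p_{w,i}\,q_{w,s-i}}\\&\le C\gamma^{1/4}.\end{aligned}$$
Averaging over $\Xi$,
$$\frac13\le P_0(\text{accept})-P_j(\text{accept})\le\frac{I_*+4}H+C\gamma^{1/4}.$$
For small $\gamma$ this forces $I_*\ge H/5$. Together with (12), this proves the lemma. ∎
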